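# Regret Bounds for Bandit Combinatorial Optimization with Repeated Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In *bandit combinatorial optimization*, a player selects $k$ of $d$ arms in each of $T$ rounds and sees only their total loss. Ito et al. [13] proved a regret lower bound of $\Omega(\sqrt{dk^3T})$ and traced a factor $\sqrt k$ of it to correlation among arms. Their environment draws a new loss vector in every round. We determine how far these results extend when an oblivious environment must keep each loss vector for a known block of $q$ rounds.

One repetition removes the $\sqrt T$ growth. For $q=2$, $d\ge 2k$ and $T\ge dk^2$, we prove a lower bound of $\Omega(dk^2)$ for the multitask, ranking and multiple-play bandits. An upper bound for every action set matches it up to powers of $\log(dT)$. For the multitask bandit we find the exact order. It is $\Theta(dk^2+dk\log(T/d))$ for $q=2$ and $T\ge dk^2$, and $\Theta(dk^{3/2}+d\log(T/d))$ for fixed $q\ge3$ and $T\ge dk$. In this problem the term $dk^2$ requires correlated arms, whereas independent arms already force $dk^{3/2}$ when $k$ is large. Our lower bounds lose no logarithmic factor. They use a bound on the information in adaptive linear measurements of bounded noise, which we derive from the Brascamp–Lieb inequality.

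## 1 Introduction

We consider the following game. A player knows a horizon $T$ and an action set $\mathcal A\subseteq\{a\in\{0,1\}^d:\|a\|_1=k\}$. The environment fixes $\ell_1,\dots,\ell_T\in[0,1]^d$ in advance. In round $t$, the player selects $a_t\in\mathcal A$, pays $\ell_t^\top a_t$, and observes only this number. The regret is

$$R_T=\max_{a\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a)\Big].$$

A regret of $O(\sqrt{dk^3T\log(ed/k)})$ is achievable [7]. Cohen et al. [11] nearly matched it by adding a common noise to all arms. Ito et al. [13] sharpened the lower bound to $\Omega(\sqrt{dk^3T})$. They also showed that the rate falls to $\tilde\Theta(\sqrt{dk^2T})$ in stochastic environments with independent arms.

The hard instances in these works are strongly correlated across arms and independent across rounds. We examine how much they depend on the second property. Let $q$ divide $T$, and split the rounds into consecutive *blocks* of length $q$. We require $\ell_t$ to be constant on each block. The player knows $q$, and still plays, pays for and observes one action per round. We write $\mathcal R_T^{(q)}$ for the minimax regret over such sequences, so $q=1$ is the usual problem. We ask three questions.

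**Q. 1** Does a lower bound of order $\sqrt T$ survive for $q=2$, on any action set?

**Q. 2** If not, what is the largest regret that the environment can force?

**Q. 3** For which $q$ does correlation among arms still make the problem harder?

## 2 Main Results

Our lower bounds concern the three action sets studied in [13].

- In the *multitask bandit*, $d=kn$ arms form $k$ tasks of $n\ge2$ arms, and an action takes one arm from each task.
- In *bandit ranking*, $d=kn$ with $n\ge\max\{2,k\}$, and the actions are the maximum matchings of $K_{k,n}$.
- In the *multiple-play bandit*, every set of $k$ arms is an action. We assume $d\ge2k$.

An environment is *stochastic* if the loss vectors of the blocks are i.i.d. Its *pseudo-regret* is $R_T$ with the expectation also taken over the losses.

Table 1: Bounds on $\mathcal R_T^{(q)}$ for $d\ge 2k$ and $T\ge dk^2$. The tilde hides powers of $\log(dT)$.

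| Block length | Action set | Upper bound | Lower bound |
|---|---|---|---|
| $q=1$ | worst case | $\tilde O(\sqrt{dk^3T})$ [7] | $\Omega(\sqrt{dk^3T})$ [13] |
| $q=2$ | worst case | $\tilde O(dk^2)$ (**Theorem 3**) | $\Omega(dk^2)$ (**Theorem 1**) |
| $q=2$ | multitask | $O(dk^2+dk\log\frac Td)$ | matching (**Theorem 2**) |
| fixed $q\ge3$ | multitask | $O(dk^{3/2}+d\log\frac Td)$ | matching (**Theorem 2**) |

**Theorem 1** (multitask, ranking, multiple-play). *There is an absolute constant $c_0>0$ such that the following hold for each of the three action sets.*

*(a) $\mathcal R_T^{(2)}=\Omega(\min\{kT,\ k\sqrt{dT},\ dk^2\})$. If $T\le dk^2$, every algorithm has this much pseudo-regret in some stochastic environment.*

*(b) If $q\le c_0k$, then $\mathcal R_T^{(q)}=\Omega(\min\{kT,\ k\sqrt{dT},\ dk^{3/2}/\sqrt q\})$. If also $T\le c_0dk/q$, every algorithm has this much pseudo-regret in some stochastic environment with independent arms.*

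For the multitask bandit, the only possible improvement at long horizons is an additive logarithmic term.

**Theorem 2** (exact order for the multitask bandit).

*(a) For $T\ge dk^2$, we have $\mathcal R_T^{(2)}=\Theta(dk^2+dk\log(T/d))$.*

*(b) For $q\ge3$ and $T\ge dk$, we have $\mathcal R_T^{(q)}=\Theta(dk^{3/2}+d\log(T/d))$, with constants depending only on $q$. With an absolute constant, $\mathcal R_T^{(q)}=O(dk^{3/2}/\sqrt q+qd\log(eT/d))$ for all $q\ge3$ and $T\ge d$.*

In particular, the ordinary $d$-armed adversarial bandit has minimax regret $\Theta(d\log(eT/d))$ for $T\ge d$ when each loss vector lasts two rounds. The next theorem gives a negative answer to **Q. 1**. Together with Theorems 1 and 2, it answers **Q. 2** for $q=2$.

**Theorem 3** (arbitrary action sets). *For every $\mathcal A$ and $q\ge2$,*

$$\mathcal R_T^{(q)}=O\big(q\,dk\log(e|\mathcal A|)\log^4(dT)\big)=O\big(q\,dk^2\log(ed/k)\log^4(dT)\big).$$

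**Theorem 4** (independent arms). *For the multitask bandit with $q=2$ and $T\ge d$, there is an algorithm with pseudo-regret $O(dk^{3/2}+dk\log(T/d))$ in every stochastic environment with independent arms.*

This addresses **Q. 3** for the multitask bandit. Take $q=2$ and the largest even $T\le dk^2$. Independent arms then allow pseudo-regret $O(dk^{3/2})$, while correlated arms force $\Omega(dk^2)$. Thus the $\sqrt k$ separation of [13] survives one repetition. For fixed $q\ge3$ and $k\ge q/c_0$, independent arms already force the whole horizon-free term of the minimax regret.

The reason for these rates is that repeated noise can be exploited. Suppose the loss of the player's random action has variance $v$. A player who tends to keep a cheap action and to redraw an expensive one gains an amount of order $v/k$ per block. This gain pays for the variance of the loss estimates. A common noise prevents a larger gain in the second round, because a single observation hardly shows whether the action or the whole block is cheap. In a third round the player can compare two observations, and the common noise cancels.

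## 3 Related Work

Lower bounds for $q=1$ were developed in [2, 11, 13]. We take the common noise from [11], and the use of bounded noise to avoid truncation from [13]. Bacchiocchi et al. [4] use a bounded continuous common noise and a Bernoulli prior on good arms to obtain high-probability lower bounds against adaptive adversaries. Cesa-Bianchi and Papini [10] add common and arm-wise noise to handle winner feedback. Our distribution has the same ingredients. The new difficulties are that the player can measure one noise vector several times and can profit from it.

Multi-point feedback [1, 12] also evaluates several actions on one loss function. Those actions are chosen together, and the worst-case regret remains of order $\sqrt T$. The closest work in spirit is that of Bhaskara et al. [6]. Their player probes a few actions before playing, without paying for the probes. This yields horizon-free regret under full information and logarithmic or constant regret in stochastic bandits. We share their idea that choosing the better of two samples can cancel the cost of learning. Our player pays for every observation and faces adversarial losses with bandit feedback. We know of no earlier minimax rates for this setting.

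Our keep-or-redraw rule is a randomized form of staying with a winner [16]. The multitask algorithm runs one learner per task, as in [18], and adds a log-barrier to its regularizer, as in [8]. The algorithm for Theorem 3 is related to leverage bonuses [17] and Lewis weights [15]. The logarithmic lower bounds use a change-point argument of the kind found in [3].

## 4 Lower Bounds

We prove Theorem 1 and the lower bounds of Theorem 2 here. Appendices B and C contain the upper bounds. Note that $\mathcal R^{(q)}_T$ is nondecreasing in $T$, since the environment can append zero vectors.

### 4.1 Proof idea in the previous work, and two obstacles

The proofs in [2, 11, 13] lower the means of some hidden arms and bound the KL divergence of each observation. Repetition breaks this argument in two places.

First, the difference of two observations cancels a common additive noise, so each arm needs noise of its own. The player can measure this noise exactly, in adaptively chosen directions. Gaussian noise would be easy to analyze, but truncating it would cost a logarithmic factor.

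Second, $a_t$ is no longer independent of $\ell_t$. The player's profit from this dependence must be subtracted from the regret.

### 4.2 Construction of the distribution

For $\theta\in[0,1/2]$, let $f_\theta(x)=(1-\theta x)/2$ on $[-1,1]$. This density has mean $-\theta/3$. In each block, independently draw $\xi_i\sim f_{\theta_i}$ for $i\in[d]$, and draw $Z$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. For a parameter $\sigma\in(0,1]$, set

$$\ell_i=\frac12+\frac{Z+\sigma\xi_i}{4}\in[0,1].\tag{1}$$

Replacing $Z$ by $0$ gives independent arms. The following lemma handles the first obstacle and is proved in Appendix A.

**Lemma 1** (adaptive measurements). *Let $\xi_1,\dots,\xi_d$ be independent, with densities supported on $[-1,1]$ and bounded by $1$. Observe $u_1^\top\xi,\dots,u_q^\top\xi$, where each $u_s\in\mathbb R^d$ is a measurable function of the earlier observations. Then $m=\mathbf E[\xi\mid\text{observations}]-\mathbf E\xi$ satisfies $\mathbf E\|m\|_2^2\le11q$.*

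The next lemma limits the player's profit when $q=2$.

**Lemma 2** (common noise). *Let $S\subseteq[d]$, $Y=kZ+\sigma\sum_{i\in S}\xi_i$ and $m_i=\mathbf E[\xi_i\mid Y]-\mathbf E\xi_i$. Then $\mathbf E|m_i|\le2\pi\sigma/k$ for $i\in S$, and $m_i=0$ for $i\notin S$.*

*Proof.* The second claim follows from independence. For the first, write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The square root of the density of $Z$ is Lipschitz, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence the laws of $Z$ and $Z+\delta$ satisfy $H^2\le\pi^2\delta^2/4$.

Let $P_x$ be the law of $Y$ given $\xi_i=x$. Data processing gives $H^2(P_x,P_{x'})\le(\pi\sigma/k)^2$ for $x,x'\in[-1,1]$. By convexity, the same bound holds between $P_x$ and the law of $Y$. Computing $H^2$ between the joint law of $(\xi_i,Y)$ and the product of its marginals in two ways gives

$$\mathbf E\,H^2\big(\mathrm{law}(\xi_i\mid Y),\mathrm{law}(\xi_i)\big)=\mathbf E\,H^2\big(P_{\xi_i},\mathrm{law}(Y)\big)\le(\pi\sigma/k)^2.$$

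Finally, $|m_i|$ is at most the $L^1$ distance between the two laws on the left, which is at most $2H$. $\square$

### 4.3 Proof of Theorem 1

Let $\omega_1,\dots,\omega_d$ be i.i.d. Bernoulli variables with parameter $p=k/(8d)\le1/16$. Call arm $i$ *good* if $\omega_i=1$. We use (1) with

$$\theta=\varepsilon\omega,\qquad\varepsilon=\tfrac1{30}\min\{1,\sqrt{d/T}\}.$$

We bound the pseudo-regret on average over $\omega$, so we may assume that the algorithm is deterministic.

**The comparator.** Let $a^*$ maximize $\omega^\top a$ over $\mathcal A$. In the multitask and ranking problems, one action contains all good arms that conflict with no other good arm. An arm conflicts with at most $2n$ others, and $2np=1/4$. In the multiple-play problem, one action contains all good arms unless there are more than $k$. Given that arm $i$ is good, this exception has probability at most $pd/k=1/8$. In all three cases,

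$$\mathbf E[\omega^\top a^*]\ge\tfrac34pd.\tag2$$

**The information.** Let the *record* consist of all observed losses and all values of $Z$. Fix a block, and condition on $\omega$, the earlier record and the current $Z$. The observations in the block are then $q$ adaptive measurements of $\xi$. Let $m$ be the vector of Lemma 1 for this block.

Changing $\omega_i$ from $0$ to $1$ multiplies the density of $\xi$ by $1-\varepsilon\xi_i$. The likelihood ratio of the block's observations is therefore $1-\varepsilon m_i$, with $m_i$ computed under $\omega_i=0$. Their KL divergence is

$$\mathbf E[-\log(1-\varepsilon m_i)]\le\varepsilon^2\mathbf E[m_i^2],$$

because $\mathbf Em_i=0$ and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

Let $\kappa_i$ be the KL divergence of the record under $\omega_i=0$ from the record under $\omega_i=1$, averaged over the other entries of $\omega$. The chain rule and Lemma 1 give

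$$(1-p)\sum_i\kappa_i\le\varepsilon^2\sum_{\text{blocks}}\mathbf E\|m\|_2^2\le11\varepsilon^2T.$$

Thus $\sum_i\kappa_i\le12\varepsilon^2T$. By Pinsker's inequality, Cauchy–Schwarz and $k\le d/2$,

$$\mathbf E[\omega^\top a_t]\le p\sum_i\Big(\Pr[a_{ti}=1\mid\omega_i=0]+\sqrt{\kappa_i/2}\Big)\le p\Big(\frac k{1-p}+\varepsilon\sqrt{6dT}\Big)\le pd\Big(\frac8{15}+\frac1{12}\Big).$$

Combining this with (2) gives $\mathbf E[\omega^\top(a^*-a_t)]\ge k/60$.

**The profit.** Let $G_t=-\mathbf E[a_t^\top(\xi-\mathbf E[\xi\mid\omega])]$, where $\xi$ belongs to the block of round $t$. All actions have $k$ arms, so $Z$ cancels from the regret, and

$$\mathbf E\sum_t\ell_t^\top(a_t-a^*)\ge\frac\sigma4\sum_t\Big(\frac{\varepsilon k}{180}-G_t\Big).\tag3$$

If $\sum_tG_t\le\varepsilon kT/360$ and $\sigma$ is an absolute constant, then (3) is $\Omega(\min\{kT,k\sqrt{dT}\})$.

For (a), take $\sigma=10^{-5}$ and first suppose $T\le dk^2$, so that $\varepsilon k\ge1/30$. In the first round of a block, $G_t=0$. For the second round, condition on $\omega$ and the earlier blocks, but not on the current $Z$. The action is then a function of the variable $Y$ in Lemma 2, where $S$ is the support of the first action. Hence $G_t\le k\cdot2\pi\sigma/k$, and $\sum_tG_t\le\pi\sigma T\le\varepsilon kT/360$. For $T>dk^2$, apply this bound at the largest even horizon not exceeding $dk^2$.

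For (b), take $\sigma=1$ and replace $Z$ by $0$. Lemma 1 gives $G_t\le\mathbf E[\|a_t\|_2\|m\|_2]\le\sqrt{11kq}$. With $c_0=1/(11\cdot10800^2)$, this is at most $\varepsilon k/360$ whenever $q\le c_0k$ and $T\le T_0:=c_0dk/q$. For $T>T_0$, use the largest multiple of $q$ not exceeding $T_0$. It is at least $T_0/2$ because $T_0\ge d\ge q$. $\square$

### 4.4 Logarithmic terms for the multitask bandit

At longer horizons, the player must keep checking whether a bad arm has become good. When $q=2$, the common noise makes each check cost $\Omega(k)$.

**Lemma 3.** *Let either $\lambda=1$ and $q$ be arbitrary, or $\lambda=k$ and $q=2$. Suppose an algorithm for the multitask bandit has regret at most $R$ on every admissible sequence. Then, for an absolute constant $c>0$ and some $\tau_0=O(q+\lambda\max\{R,\lambda\})$,*

$$R\ge c\,d\lambda\,\lfloor\log_8(T/\tau_0)\rfloor.$$

*Proof.* Fix an action $a^*$, and call the other $d-k\ge d/2$ arms *spare*. We first treat $\lambda=k$ and $q=2$. Set

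$$\sigma=10^{-5},\qquad\Delta=2\pi\sigma^2/k,\qquad\varepsilon=24\Delta/\sigma\le1/2.$$

In the *base environment*, the arms of $a^*$ have loss $1/2+Z/4$. A spare arm $i$ has loss $1/2+\Delta+(Z+\sigma\xi_i)/4$ with $\xi_i\sim f_0$. By Lemma 2, the expected profit from the noise in a block is at most $(\sigma/4)(2\pi\sigma/k)=\Delta/4$ per spare arm in its first action. Therefore

$$R\ge\tfrac34\Delta\cdot\mathbf E[\text{number of plays of spare arms}].\tag4$$

Let $\tau_0$ be the least multiple of $q$ with $\tau_0\Delta\ge\max\{R,\lambda\}$. Fix a spare arm $i$ and $\tau=8^j\tau_0$ with $8\tau\le T$. Let $N$ count the plays of $i$ in rounds $(\tau,8\tau]$. The *alternative environment* differs from the base in two ways: $\xi_i\sim f_\varepsilon$ in this window, and all losses vanish after it. Write $\mathbf E'$ for its expectation.

In the window, the mean of arm $i$ is $\Delta$ below that of the arms of $a^*$. Inserting $i$ into $a^*$ thus saves $6\tau\Delta$ in expectation over the whole game. By the accounting behind (4), the player saves at most $\frac54\Delta\,\mathbf E'N$ relative to $a^*$. Since $R\le\tau\Delta$, we obtain

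$$\mathbf E'N\ge4\tau.\tag5$$

In the window, $\xi_i$ affects the observations of a block only from the moment that $i$ is first played in it. Reveal $\xi_i$ at that moment. The KL divergence of the base history from the alternative history, up to round $8\tau$, is then at most $\mathbf{KL}(f_0\|f_\varepsilon)\,\mathbf EN\le\varepsilon^2\mathbf EN$. Pinsker's inequality and (5) give

$$4\tau\le\mathbf EN+7\tau\sqrt{\varepsilon^2\mathbf EN/2}.$$

Hence $\mathbf EN\ge\min\{\tau,1/(3\varepsilon^2)\}$, and so $\Delta\,\mathbf EN=\Omega(k)$. Summing over spare arms and disjoint windows in (4) proves the claim.

For $\lambda=1$, remove all noise and take $\Delta=1/2$. The arms of $a^*$ have loss $1/2$ and spare arms have loss $1$. In the alternative, arm $i$ has loss $0$ in the window. Both (4) and (5) still hold. Up to round $8\tau$, the two histories agree until $i$ is played in the window. Thus $\mathbf E'N\le7\tau\Pr[N\ge1]\le7\tau\,\mathbf EN$, which gives $\mathbf EN\ge4/7$. We conclude as before. $\square$

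*Proof of the lower bounds in Theorem 2.* Theorem 1 supplies the term $dk^2$ in (a), and the term $dk^{3/2}$ in (b) when $k\ge q/c_0$.

If $k<q/c_0$, use one constant loss vector. All arms of the first task have loss $1$, except for a uniformly random one, and all remaining losses are $0$. The player plays the exceptional arm in round $t$ with probability at most $t/n$. The regret is therefore at least $(n-1)/2$, which is $\Omega(dk^{3/2})$ with a constant depending on $q$.

For the logarithmic terms, take $\lambda=k$ in (a) and $\lambda=1$ in (b). We may assume $R\le d\lambda\log(eT/d)$. Then $\tau_0=O(q+d\lambda^2\log(eT/d))$, and Lemma 3 yields

$$R\ge c_1d\lambda\log(T/d)-c_2d\lambda\log(2\lambda)$$

for positive $c_1,c_2$ depending only on $q$. The subtracted term is $O(R)$ by the horizon-free bounds just proved. $\square$

## 5 Conclusion

The $\sqrt T$ lower bound of [13] cannot be extended to losses that last two rounds, on any action set. It is replaced by $\Omega(dk^2)$, which is optimal in the worst case up to logarithms. For the multitask bandit, correlation accounts for a factor $\sqrt k$ of this bound, and a third round removes that factor.

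Our upper bounds require known block boundaries, and the algorithm of Theorem 3 is not computationally efficient. We leave open whether $\tilde O(dk^{3/2})$ is achievable on every action set when $q=3$.

## A Proof of Lemma 1

We use the geometric Brascamp–Lieb inequality [5]. If unit vectors $v_i$ and weights $c_i>0$ satisfy $\sum_ic_iv_iv_i^\top=I$, then $\int\prod_ig_i(v_i^\top z)^{c_i}\,dz\le1$ for all probability densities $g_i$ on $\mathbb R$.

Let $h$ denote differential entropy, and let $z$ have bounded density and bounded support. Taking $g_i$ to be the density of $v_i^\top z$ and applying Gibbs' inequality gives the entropic form [9]:

$$h(z)\le\sum_ic_i\,h(v_i^\top z).\tag6$$

Since $\mathbf E\|m\|_2^2\le d$, we may assume $q<d$. By Gram–Schmidt, we may also assume that $u_1,\dots,u_q$ are orthonormal. A redundant measurement is replaced by one in a new direction, which can only increase $\mathbf E\|m\|_2^2$.

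Put $y_s=u_s^\top(\xi-\mathbf E\xi)$ for $s\le q$. Complete the vectors to an orthonormal basis $u_1,\dots,u_d$ that depends measurably on $y$, and put $z=(u_s^\top(\xi-\mathbf E\xi))_{s>q}$. The map $\xi\mapsto(y,z)$ is a bijection that preserves Lebesgue measure. This follows by induction and Fubini's theorem: $u_1$ is fixed, and for each $y_1$ the rest of the map has the same form on a hyperplane. Consequently,

$$h(\xi)=h(y)+\mathbf E\,h_y(z),\tag7$$

where $h_y$ is entropy under the conditional law given $y$. These terms are finite, since $(y,z)$ has bounded density and bounded support.

Fix $y$, and set $w_i=(u_{si})_{s>q}$ and $c_i=\|w_i\|_2^2\in[0,1]$. Then $\xi_i$ equals a constant plus $w_i^\top z$. Moreover, $\sum_iw_iw_i^\top=I$ and $\sum_i(1-c_i)=q$. Apply (6) with $v_i=w_i/\sqrt{c_i}$, omitting terms with $c_i=0$ here and below. Since $-c\log c\le1-c$,

$$h_y(z)\le\sum_ic_i\Big(h_y(\xi_i)-\tfrac12\log c_i\Big)\le\sum_ic_ih_y(\xi_i)+\frac q2.$$

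Let $\phi_i$ be the density of $\xi_i$, let $V_i=-\log\phi_i(\xi_i)\ge0$, and let $K_i=\mathbf{KL}(\mathrm{law}(\xi_i\mid y)\,\|\,\phi_i)$. Then $h_y(\xi_i)=\mathbf E[V_i\mid y]-K_i$. By independence, $\mathbf E\sum_ic_iV_i\le\sum_i\mathbf EV_i=h(\xi)$. Substituting into (7) gives

$$\mathbf E\sum_ic_iK_i\le h(y)+\frac q2.$$

Pinsker's inequality gives $m_i^2\le2K_i$, and also $m_i^2\le4$. Thus $m_i^2\le2c_iK_i+4(1-c_i)$, so $M=\mathbf E\|m\|_2^2$ satisfies $M\le2h(y)+5q$.

Finally, $y_s=u_s^\top m$, so $\mathbf E\|y\|_2^2\le M$. The Gaussian entropy bound gives $h(y)\le\frac q2\log(2\pi eM/q)$. Hence $M/q\le5+\log(2\pi eM/q)$, which implies $M/q\le11$. $\square$

## B Upper Bounds for the Multitask Bandit

### B.1 One learner per task

Each task $j$ runs follow-the-regularized-leader on the simplex of its $n$ arms. The regularizer is $\sum_i\psi(x_{ji})$, where $\psi(x)=-4\alpha\sqrt x-\beta\log x$. In each update, the estimates will satisfy

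$$\mathbf E\hat\ell_{ji}=\ell_{ji}-\sum_{i'}x_{ji'}\ell_{ji'},\qquad x_{ji}|\hat\ell_{ji}|\le\frac{\alpha\sqrt{x_{ji}}+\beta}8.\tag8$$

Expectations within an update are conditional on the past.

The standard bound [14, Chapter 28] says that regret on the estimates is at most the increase of the regularizer from the initial point to the comparator, plus a stability term. That term sums $\sup_{y>0}\{\hat\ell\,(x-y)-D_\psi(y,x)\}$ over coordinates and updates, where $D_\psi$ is the Bregman divergence.

Here $\psi''(x)=\alpha x^{-3/2}+\beta x^{-2}$, so $D_\psi(y,x)\ge\psi''(x)(y-x)^2/8$ for $y\le2x$. The expression in braces is concave in $y$ and vanishes at $y=x$. By (8) it is nonpositive at $y=2x$, and hence beyond. The supremum is therefore at most $2\hat\ell^2/\psi''(x)$.

Mix the comparator with the uniform distribution, giving the latter weight $d/T$. For $U$ updates and any $a^*\in\mathcal A$, we get

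$$\mathbf E\sum_{\text{updates}}\ell^\top(x-a^*)\le4\alpha k\sqrt n+\beta d\log\frac Td+\frac{dkU}T+\mathbf E\sum_{\text{updates}}S,\tag9$$

where

$$S=2\sum_{j,i}\mathbf E[\hat\ell_{ji}^2]\min\{x_{ji}^{3/2}/\alpha,\ x_{ji}^2/\beta\}.$$

For each update, draw two independent actions $a,a'$ from the product of the task distributions. Let $I_j,I_j'$ be their arms in task $j$, and let $D_j=\ell_{jI'_j}-\ell_{jI_j}$. Given $\ell$, the $D_j$ are independent, symmetric and bounded by $1$.

### B.2 Upper bound in Theorem 2(a)

The *keep-or-redraw rule* first plays $a$ and observes $y=\ell^\top a$. With probability $\rho=(1+y/k)/2$, it then plays $a'$ and sets $\chi=1$. Otherwise it plays $a$ again and sets $\chi=0$. If $y$ has mean $\mu$ and variance $v$, the second action has expected loss

$$\mathbf E[y+\rho(\mu-y)]=\mu-\frac v{2k}.\tag{10}$$

Put $Y=\ell^\top(a'-a)=\sum_jD_j$ and $V=\mathbf EY^2=2v$. Use the estimates

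$$\hat\ell_{ji}=\frac{\chi\,Y\,\mathbf 1[I'_j=i]}{\rho\,x_{ji}}.$$

Since $\rho\ge1/2$, condition (8) holds whenever $\beta\ge16k$. Moreover,

$$\mathbf E\hat\ell_{ji}^2\le\frac2{x_{ji}}\big(V+\mathbf E[D_j^2\mid I'_j=i]\big).$$

Use the first entry of the minimum in $S$ for the term $V$, and the second entry for the other term. This gives

$$S\le4\Big(\frac{k\sqrt n}\alpha+\frac1\beta\Big)V.\tag{11}$$

With $\alpha=64k^2\sqrt n$ and $\beta=64k$, we have $2S\le V/(4k)$. By (10), a block has expected loss $2\ell^\top x-V/(4k)\le2(\ell^\top x-S)$. Now (9) gives regret $O(dk^2+dk\log(T/d))$. $\square$

### B.3 Upper bound in Theorem 2(b)

Split the tasks evenly into $\min\{k,\lfloor q/3\rfloor\}$ groups. The largest group size $g$ satisfies $3k/q\le g\le1+5k/q$. Call an arm *rare* if $x_{ji}<1/(4gn)$. Call task $j$ *flagged* if $I_j$ or $I'_j$ is rare, which happens with probability at most $1/(2g)$. For each group $\Gamma$, define

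$$W_\Gamma=\{j\in\Gamma:\text{no other task of }\Gamma\text{ is flagged}\},\qquad Y_\Gamma=\sum_{j\in W_\Gamma}D_j.$$

For $j\in\Gamma$, the event $j\in W_\Gamma$ is independent of $(I_j,I'_j)$ and has a known probability $\pi_j\ge1/2$.

Each block is played in three stages.

1. Play $a$.
2. For each group $\Gamma$, play $a$ with $I_j$ replaced by $I'_j$ for all $j\in W_\Gamma$. This reveals $Y_\Gamma$.
3. In the remaining rounds, of which there are at least $q/3$, apply the replacements of exactly those groups with $Y_\Gamma<0$.

Given the unordered pairs $\{I_j,I'_j\}$, the sets $W_\Gamma$ are fixed and the $D_j$ have independent uniform signs. Thus $Y_\Gamma$ is symmetric, and the block has expected loss at most

$$q\Big(\ell^\top x-\frac16\sum_\Gamma\mathbf E|Y_\Gamma|\Big).\tag{12}$$

Set $\alpha=384g^{3/2}\sqrt n$ and $\beta=48$. For $j\in\Gamma$, use

$$\hat\ell_{ji}=\frac{Y_\Gamma\,\mathbf 1[j\in W_\Gamma,\ I'_j=i]}{\pi_jx_{ji}}.$$

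The other tasks contribute zero to the mean by sign symmetry, which proves the first part of (8). If $i$ is rare and $\hat\ell_{ji}\neq0$, then $W_\Gamma=\{j\}$ and $x_{ji}|\hat\ell_{ji}|\le2\le\beta/8$. If $i$ is not rare, then $x_{ji}|\hat\ell_{ji}|\le2g\le\alpha\sqrt{x_{ji}}/8$. So (8) holds.

Write $z_j=x_{jI'_j}^{-1/2}$. The contribution of $\Gamma$ to $S$ is at most the expectation of

$$8\,Y_\Gamma^2\sum_{j\in W_\Gamma}\min\{z_j/\alpha,\ 1/\beta\}.\tag{13}$$

If some task of $\Gamma$ is flagged, then $|W_\Gamma|\le1$ and $|Y_\Gamma|\le1$. In that case (13) is at most $|Y_\Gamma|/6$.

Now condition on the event that no task of $\Gamma$ is flagged. The tasks remain independent and the $D_j$ remain symmetric. Also $\mathbf Ez_j\le2\sqrt n$ and $z_j\le2\sqrt{gn}$. With $V=\mathbf EY_\Gamma^2\le g$,

$$\sum_{j\in\Gamma}\mathbf E[Y_\Gamma^2z_j]\le\sum_{j\in\Gamma}\big(2\sqrt n\,V+2\sqrt{gn}\,\mathbf ED_j^2\big)\le4g\sqrt n\,V.$$

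Since $\mathbf EY_\Gamma^4\le V+3V^2$, Hölder's inequality gives $\mathbf E|Y_\Gamma|\ge V/\sqrt{1+3V}\ge V/(2\sqrt g)$. The conditional expectation of (13) is therefore again at most $\mathbf E|Y_\Gamma|/6$.

It follows that (12) is at most $q(\ell^\top x-S)$. By (9), the regret is $O(qdg^{3/2}+qd\log(T/d)+dk)$, and the bounds on $g$ give the claim. $\square$

### B.4 Proof of Theorem 4

Pair up the blocks and update once per pair. A leftover block costs at most $2k$. In the first block of a pair, play a third independent draw from the product distribution twice, and let $y_0$ be its loss. In the second block, use the rule and estimates of B.2 with

$$\rho(y)=\frac34+\frac14\max\Big\{-1,\min\Big\{1,\frac{y-y_0}L\Big\}\Big\},\qquad L=\sqrt{12k}.$$

Expectations now include the losses. Since $\rho\ge1/2$, the bounds (9) and (11) remain valid for $\beta\ge16k$.

Let $y=\ell^\top a$ and $y'=\ell^\top a'$. These are exchangeable and $\rho$ is nondecreasing. The rule therefore saves

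$$\tfrac12\mathbf E\big[(y-y')(\rho(y)-\rho(y'))\big]\ge\frac1{8L}\mathbf E\big[Y^2\,\mathbf 1[|y-y_0|\le L,\ |y'-y_0|\le L]\big].$$

Write $y-y_0=\sum_jF_j$, where $F_j$ is the contribution of task $j$. The arms are independent, so the pairs $(D_j,F_j)$ are independent across $j$. Their entries have mean zero and are bounded by $1$. Expanding the product gives

$$\mathbf E[Y^2(y-y_0)^2]\le kV+2\Big(\sum_j\sqrt{\mathbf ED_j^2}\Big)^2\le3kV.$$

Hence $\mathbf E[Y^2\mathbf 1[|y-y_0|>L]]\le V/4$, and the same holds for $y'$. The saving is at least $V/(16L)\ge V/(56\sqrt k)$.

Take $\alpha=1792k^{3/2}\sqrt n$ and $\beta=1792k$. By (11), the saving is at least $4S$. A pair of blocks then has expected loss at most $4(\mathbf E[\ell]^\top x-S)$, and (9) completes the proof. $\square$

## C Proof of Theorem 3

The gain (10) is an unweighted variance, whereas the variance of a least-squares estimate gives large weight to rarely sampled directions. We close this gap by mixing exponential weights at several learning rates. Each component is tilted so that it explores the actions that are competitive at its own scale.

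### C.1 Algorithm

Set $s=\log(e|\mathcal A|)$, $\nu=(dT)^{-2}$ and $\Lambda=2\log(eT/\nu)$. Let $J\ge1$ be the least integer with $\Lambda^J\ge T$. For $0\le j\le J$, define

$$L_j=7680\,Js\Lambda dk\cdot\Lambda^j,\qquad w_j=\kappa\Lambda^{-j},$$

where $\kappa\in[1/2,1]$ makes the $w_j$ sum to $1$. Let $\eta_j=s/L_j$ for $j<J$, and let $\eta_J=0$.

The algorithm maintains estimated regrets $r\in\mathbb R^{\mathcal A}$, initially zero. For $X\succ0$, put

$$\Phi_j(r,X)=\log\sum_{a\in\mathcal A}e^{\eta_jr(a)}(1+a^\top Xa)^s+s\Big(\nu\operatorname{tr}X-\frac{\log\det X}{4d}\Big).$$

The first term is bounded below in $X$, and the second is coercive on the positive definite cone. So a minimizer exists. Each block proceeds as follows.

1. For each $j$, let $X_j$ minimize $\Phi_j(r,\cdot)$. Put $u_j(a)=1+a^\top X_ja$, and let $p_j(a)\propto e^{\eta_jr(a)}u_j(a)^s$.
2. Draw $a,a'$ independently from $P=\sum_jw_jp_j$. Apply the keep-or-redraw rule of B.2, and hold its second action for the remaining $q-1$ rounds. Set $Y=(\chi/\rho)\,\ell^\top(a'-a)$.
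3. For $b\in\mathcal A$, let $D(b)=\max r-r(b)$. Its *class* $j(b)$ is the least $j<J$ with $D(b)\le L_j$, or $J$ if there is none.
4. Update $r\leftarrow r+g$, where for $b$ of class $j$,

$$g(b)=\frac{b^\top B_j^{-1}a}{u_j(a)}\,Y,\qquad B_j=\sum_{c\in\mathcal A}P(c)\frac{cc^\top}{u_j(c)}+w_j\nu I.$$

Let $\mu$ and $v$ be the mean and variance of $\ell^\top a$ under $P$. By (10), the block has expected loss at most

$$q\Big(\mu-\frac v{4k}\Big).\tag{14}$$

### C.2 Properties of the estimates

Stationarity at $X_j$ reads

$$\sum_cp_j(c)\frac{cc^\top}{u_j(c)}+\nu I=\frac{X_j^{-1}}{4d}.\tag{15}$$

It gives $X_j\preceq I/(4d\nu)$. Hence $1\le u_j\le1/\nu$, and

$$p_j(b)\le\nu^{-s}e^{-\eta_jD(b)}.\tag{16}$$

Multiplying (15) by $X_j$ and taking traces gives $\mathbf E_{p_j}[1-1/u_j]\le1/4$. So $u_j\le2$ with $p_j$-probability at least $1/2$, and the normalizer of $p_j$ is at most $2|\mathcal A|\,2^se^{\eta_j\max r}$. Each summand is at most the normalizer, which gives $u_j(b)\le2e\cdot e^{\eta_jD(b)/s}$. In particular,

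$$u_j(b)\le15\quad\text{for every }b\text{ of class }j.\tag{17}$$

Since $P\ge w_jp_j$, equation (15) also gives $B_j\succeq w_jX_j^{-1}/(4d)$. Thus

$$c^\top B_j^{-1}c\le4d\,u_j(c)/w_j\qquad(c\in\mathcal A).\tag{18}$$

**Bias.** The vector $\zeta=(\mu/k)\mathbf 1-\ell\in[-1,1]^d$ satisfies $\mathbf E[Y\mid a]=a^\top\zeta$. For $b$ of class $j$, it follows that $\mathbf Eg(b)=b^\top\zeta-w_j\nu\,b^\top B_j^{-1}\zeta$. By (17), (18) and $B_j\succeq w_j\nu I$,

$$|\mathbf Eg(b)-(\mu-\ell^\top b)|\le w_j\nu\sqrt{\frac{60d}{w_j}}\sqrt{\frac d{w_j\nu}}\le\frac8T.\tag{19}$$

**Size.** Since $|Y|\le2k$, inequalities (17) and (18) give

$$|g(b)|\le31dk/w_j\le62dk\Lambda^j.\tag{20}$$

**Variance.** By (17), $\sum_{b:j(b)=j}P(b)bb^\top\preceq15B_j$. Then (18) yields

$$\sum_{b:j(b)=j}P(b)g(b)^2\le60dY^2/w_j.\tag{21}$$

### C.3 Analysis of the regret

Let $\Phi_i^*(r)=\min_X\Phi_i(r,X)$ and $\Psi=\sum_{i<J}(w_i/\eta_i)\Phi_i^*$. Each coefficient equals $\kappa L_0/s$. Keep $X_i$ fixed and use $\log x\le x-1$. With $\varphi(x)=e^x-1-x$, we obtain

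$$\Phi_i^*(r+g)-\Phi_i^*(r)\le\eta_i\sum_bp_i(b)g(b)+\sum_bp_i(b)\varphi(\eta_ig(b)).$$

We split the last sum by class.

- If $j(b)\le i+1$, then (20) gives $|\eta_ig(b)|\le1$. Hence $\varphi(\eta_ig(b))\le\eta_i^2g(b)^2$. In this case $\eta_i\le s\Lambda/L_{j(b)}$.
- If $j(b)\ge i+2$, then $D(b)>L_{j(b)-1}\ge L_{i+1}$. Thus $\eta_iD(b)>s\Lambda$, and (20) gives $|g(b)|\le D(b)/2$. By (16) and $\varphi(x)\le e^{|x|}$, these actions together contribute at most $|\mathcal A|\nu^{-s}e^{-s\Lambda/2}\le1/T$.

Sum over $i<J$, and apply (21) to each of the $J+1\le2J$ classes:

$$\Psi(r+g)-\Psi(r)\le\sum_{i<J}w_i\sum_bp_i(b)g(b)+\frac{240Js\Lambda d}{L_0}Y^2+\frac{JL_0}T.$$

The function $\mu-\ell^\top b$ has mean zero under $P$, and $w_J\le1/T$. By (19), the first term has expectation at most $(k+8)/T$. Also $\mathbf EY^2\le4v$. Our choice of $L_0$ therefore gives

$$\mathbf E[\Psi(r+g)-\Psi(r)]\le\frac v{8k}+\frac{k+8+JL_0}T.\tag{22}$$

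It remains to compare $\Psi$ with $r$. Taking $X=I$ shows that $\Phi_i^*(0)\le s(2+\log(1+k))\le s\Lambda/2$. Minimizing the second term of $\Phi_i$ over the eigenvalues of $X$ shows that $\Phi_i^*(r)\ge\eta_ir(b)-\frac s4\log(1/\nu)$ for every $b$. Hence

$$\Psi(r)-\Psi(0)\ge(1-w_J)\,r(b)-JL_0\Lambda.$$

Sum (22) over the blocks and use $1-w_J\ge1/2$. The final estimates satisfy

$$\mathbf E\,r(b)\le\sum_{\text{blocks}}\frac{\mathbf Ev}{4k}+O(JL_0\Lambda).$$

By (19), they also satisfy $\mathbf E\,r(b)\ge\sum_{\text{blocks}}\mathbf E[\mu-\ell^\top b]-4$. The variance terms cancel against the gain in (14). The regret against $b$ is thus

$$O(qJL_0\Lambda)=O(q\,dk\,sJ^2\Lambda^2).$$

Since $J,\Lambda=O(\log(dT))$ and $\log|\mathcal A|\le k\log(ed/k)$, Theorem 3 follows. $\square$
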